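\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\id{{\rm Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dv}{div}

\title{Sharp bounds for the Hodge spectral gaps of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} \textit{Among convex bodies in $\RR^n$ with identity covariance, the smallest possible first eigenvalue of the Hodge Laplacian on $p$-forms, with absolute boundary conditions, is $1+p^3/n^2$ up to universal constants. The lower bound combines the recent KLS and slicing theorems with a new inequality for eigenforms under Gaussian localization. The extremal construction also gives an isotropic log-concave measure on $\RR^n$ such that every map transporting a finite product of two-sided exponential measures onto it has Lipschitz constant at least $c\sqrt n$.}

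\medskip
\noindent\textbf{Keywords.} Hodge Laplacian, isotropic convex bodies, Lipschitz transport.

\section{Introduction}

A closed differential form on a convex set has a primitive, and the problem studied here is how small this primitive can be made in high dimensions. For a convex body $K\subseteq\RR^n$ and $1\le p\le n$, let $\lambda_p(K)$ be the largest $\lambda$ such that every closed, square-integrable $p$-form $\omega$ in the interior of $K$ can be written as $\omega=d\alpha$ with
\begin{equation}\label{def}
\lambda\int_K|\alpha|^2\le\int_K|\omega|^2 .
\end{equation}
This is the first eigenvalue of the Hodge Laplacian on exact $p$-forms, with absolute boundary conditions. The first eigenvalue on all $p$-forms is $\min\{\lambda_p,\lambda_{p+1}\}$, with $\lambda_{n+1}=\infty$, so Theorem \ref{thm1} below applies to it as well. Call $K$ {\it isotropic} if the uniform probability measure on $K$ is centered and its covariance matrix $\Cov(K)$ is the identity.

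The two extreme degrees are familiar. The number $1/\lambda_1(K)$ is the Poincar\'e constant of $K$, and Kannan, Lov\'asz and Simonovits (KLS) \cite{KLS} conjectured that
\begin{equation}\label{kls}
\lambda_1(K)\ge c/\|\Cov(K)\|_{op}.
\end{equation}
Klartag \cite{K} proved this up to a factor $\log n$, by combining an improved Lichnerowicz inequality with Eldan's stochastic localization \cite{E}. After further progress by Letwin \cite{Let} and by Song and Zhang, the conjecture was proved by Bizeul, Klartag and Lehec \cite{BKL}; see also Balasubramanian and Kasiviswanathan \cite{BK}. At the other end, $\lambda_n(K)$ is the first Dirichlet eigenvalue, and the Faber--Krahn inequality gives $\lambda_n(K)\ge cn$ for isotropic $K$. A reverse Faber--Krahn inequality, in a suitable position, was found by Colbrook and Stepaniants \cite{CS}.

In the intermediate degrees, Guerini and Savo \cite{GS} showed that $\lambda_1\le\lambda_2\le\dots\le\lambda_n$ for smooth convex bodies. Savo \cite{S} determined $\lambda_p(K)$ from the axes of the John ellipsoid, up to factors that depend on the dimension. For the isotropic cube $\lambda_p=\pi^2p/12$, and for the standard Gaussian measure the analogous eigenvalue equals $p$. One might therefore expect that $\lambda_p(K)\ge cp$ for all isotropic $K$, as is the case for $p=1$ and $p=n$. This turns out to be wrong: there may be no growth at all until the degree reaches $n^{2/3}$.

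\begin{theorem}\label{thm1}
For any $1\le p\le n$ and any convex body $K\subseteq\RR^n$,
\begin{equation}\label{main}
\lambda_p(K)\ge \frac{c}{\|\Cov(K)\|_{op}}\left(1+\frac{p^3}{n^2}\right).
\end{equation}
Conversely, for any $1\le p\le n$ there is an isotropic, unconditional convex body $K\subseteq\RR^n$ with $\lambda_p(K)\le C(1+p^3/n^2)$. Here $c,C>0$ are universal constants.
\end{theorem}

{\it Unconditional} means invariant under sign changes of the coordinates. For $p\le n^{2/3}$, inequality (\ref{main}) follows from \cite{BKL} and \cite{GS}, and the new point is that it cannot be improved. For larger $p$ we use the solution of Bourgain's slicing problem by Klartag and Lehec \cite{KL}, which builds on a bound of Guan. The KLS and slicing theorems are inputs to our argument, and we do not reprove them.

The extremal bodies settle a second question. By Caffarelli's theorem \cite{Caf}, a uniformly log-concave measure is a Lipschitz image of the Gaussian measure, and this explains its functional inequalities. It is natural to seek a similar explanation of (\ref{kls}), with the Gaussian replaced by a power $\tau^N$ of the two-sided exponential measure $d\tau=\frac12e^{-|x|}dx$. The Poincar\'e constant of $\tau^N$ is $4$, and every product of isotropic log-concave measures on the line is a $C$-Lipschitz image of such a power \cite{Bob,BH}. An averaged form of Lipschitz transport onto general log-concave measures was obtained by Mikulincer and Shenfeld \cite{MS}. We show that the pointwise statement fails by a power of the dimension, for every finite $N$.

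\begin{theorem}\label{thm2}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] There is an isotropic, unconditional, log-concave probability measure $\mu$ on $\RR^n$ such that for any finite $N$, every map $\RR^N\to\RR^n$ pushing $\tau^N$ forward to $\mu$ has Lipschitz constant at least $c\sqrt n$.
\item[(ii)] There is an isotropic, unconditional convex body $K\subseteq\RR^n$ such that for any finite $N\ge n$, every map pushing $\tau^N$ forward to the uniform probability measure on $K$ has Lipschitz constant at least $c\,n^{1/3}/\sqrt{\log N}$.
\end{enumerate}
\end{theorem}

For obstructions to Lipschitz transport in other settings, see E. Milman \cite{M} and Dudarov and Mikulincer \cite{DM}.

The main tool behind (\ref{main}) concerns the localized measures that appear in \cite{K}. For $t>0$ and $\theta\in\RR^n$, let $\mu_{t,\theta}$ be the probability measure on $K$ with density proportional to $e^{\theta\cdot x-t|x|^2/2}$. Let $a(t,\theta)$ be its barycenter and $A(t,\theta)$ its covariance matrix. The log-concave Lichnerowicz inequality gives $A(t,\theta)\le\id/t$, so the $p$ largest eigenvalues of $A(t,\theta)$ add up to at most $p/t$. Any uniform gain over this bound yields a spectral gap on $p$-forms.

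\begin{theorem}\label{thm3}
Let $K\subseteq\RR^n$ be a convex body with smooth boundary, let $1\le p\le n$ and let $t>0$. Suppose that for every $\theta\in\RR^n$, the sum of the $p$ largest eigenvalues of $A(t,\theta)$ is at most $S$, and $\Tr A(t,\theta)\le T$. Then $\lambda=\lambda_p(K)$ satisfies
\begin{equation}\label{key}
p-tS\le 2\sqrt{\lambda T}+\frac{4\lambda}{t}.
\end{equation}
\end{theorem}

As in \cite{K}, the starting point is the Bochner formula for a first eigenfunction, now an eigenform $\omega$. The measure $|\omega|^2dx$ may be carried by an exponentially small part of $K$, about which the covariance of $K$ says little. However, its relative Fisher information is small, and localization converts this into a bound on a transportation distance. This is done in Section \ref{sec2}. Section \ref{sec3} deduces (\ref{main}). Section \ref{sec4} contains the extremal bodies and the proof of Theorem \ref{thm2}.

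The letters $c,C,C'$ stand for positive universal constants, not necessarily the same at each occurrence, and $a\asymp b$ means $ca\le b\le Ca$. The forms $dx_{i_1}\wedge\dots\wedge dx_{i_p}$ with $i_1<\dots<i_p$ are orthonormal. Contraction with a vector $v$ is denoted by $\iota_v$, and $\iota_i=\iota_{e_i}$. For probability measures $\nu=u\mu$, the relative entropy is $D(\nu\|\mu)=\int\log u\,d\nu$ and the relative Fisher information is $I(\nu\|\mu)=4\int|\nabla\sqrt u|^2d\mu$. The quadratic transportation distance is $W_2$.

\section{Eigenforms and localization}\label{sec2}

In this section $K$ has smooth boundary, $\mu$ is the uniform probability measure on $K$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Forms are smooth up to the boundary, and $\delta=-\sum_i\iota_i\partial_i$. A form $\beta$ is {\it tangential} if its contraction with the normal vector vanishes on $\partial K$. For such $\beta$ we have
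\begin{equation}\label{parts}
\int\langle d\alpha,\beta\rangle\,d\mu=\int\langle\alpha,\delta\beta\rangle\,d\mu
\end{equation}
for every $\alpha$, and the integrated Bochner formula
\begin{equation}\label{bochner}
Q(\beta):=\|d\beta\|^2+\|\delta\beta\|^2=\|\nabla\beta\|^2+B(\beta),\qquad
B(\beta)=\frac1{\Vol_n(K)}\int_{\partial K}\sum_{k}\kappa_k|\iota_{f_k}\beta|^2 .
\end{equation}
Here $\kappa_k\ge0$ are the principal curvatures and $f_k$ the principal directions.

We use two standard consequences of Hodge theory; see \cite{Sch} for these and for (\ref{bochner}). First, there is a tangential $p$-form $\omega$, the first exact eigenform, with
\begin{equation}\label{eigen}
d\omega=0,\qquad\|\omega\|=1,\qquad\|\delta\omega\|^2=\lambda_p .
\end{equation}
Second, since $K$ is contractible, a tangential $q$-form $\beta$ with $1\le q<n$ has an orthogonal decomposition $\beta=\beta'+\beta''$, where $\beta'$ is exact, $\delta\beta''=0$ and
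\begin{equation}\label{hodge}
Q(\beta)\ge\lambda_q\|\beta'\|^2+\lambda_{q+1}\|\beta''\|^2 .
\end{equation}
Note also that any $p$-form satisfies
\begin{equation}\label{contr}
|\iota_v\omega|\le|v|\,|\omega|\qquad\text{and}\qquad\sum_i|\iota_i\omega|^2=p|\omega|^2 .
\end{equation}
For completeness we include a proof of the monotonicity result from \cite{GS}.

\begin{lemma}[Guerini--Savo]\label{mono}
For $2\le p\le n$ we have $\lambda_{p-1}\le\lambda_p$.
\end{lemma}

\begin{proof}
Let $\omega$ be as in (\ref{eigen}). The forms $\iota_i\omega$ are tangential, and by (\ref{bochner}) and (\ref{contr}),
$$\sum_iQ(\iota_i\omega)=p\|\nabla\omega\|^2+(p-1)B(\omega)\le p\lambda_p=\lambda_p\sum_i\|\iota_i\omega\|^2 .$$
If $\lambda_{p-1}>\lambda_p$, then (\ref{hodge}) forces the exact part of each $\iota_i\omega$ to vanish. Hence $\iota_i\delta\omega=-\delta\iota_i\omega=0$ for all $i$. As $\delta\omega$ has positive degree, this gives $\delta\omega=0$, contrary to (\ref{eigen}).
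\end{proof}

The next proposition contains all that we need to know about the eigenform. Its proof rests on an identity of Rellich--Pohozaev type. The vector field is not required to be tangent to $\partial K$.

\begin{proposition}\label{prop}
Let $\omega$ be as in (\ref{eigen}), and set $\lambda=\lambda_p$ and $\nu=|\omega|^2\mu$. Then
\begin{equation}\label{fisher}
I(\nu\|\mu)\le4\lambda .
\end{equation}
Furthermore, there are symmetric matrices $P(x)$, defined $\nu$-almost everywhere, with $0\le P\le\id$ and $\Tr P=p$, such that for every smooth $F:K\to\RR^n$,
\begin{equation}\label{rellich}
\int\Tr(P\,DF)\,d\nu\le2\sqrt\lambda\left(\int|F|^2d\nu\right)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{bochner}) and (\ref{eigen}) we have $\|\nabla\omega\|^2\le\lambda$. Since $|\nabla|\omega||\le|\nabla\omega|$ almost everywhere, (\ref{fisher}) follows. Where $\omega\ne0$, define
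$$P_{ij}=\langle\iota_i\omega,\iota_j\omega\rangle/|\omega|^2 .$$
Then $0\le P\le\id$ and $\Tr P=p$ by (\ref{contr}). Since $\omega$ is closed, Cartan's formula for the Lie derivative reads
$$d(\iota_F\omega)=\sum_iF_i\,\partial_i\omega+\sum_idF_i\wedge\iota_i\omega .$$
Take the scalar product with $\omega$ and use (\ref{parts}). This gives
$$\int\Tr(P\,DF)\,d\nu=\int\langle\iota_F\omega,\delta\omega\rangle\,d\mu-\int\Big\langle\sum_iF_i\,\partial_i\omega,\omega\Big\rangle\,d\mu .$$
The right-hand side is at most $\int|F|\,|\omega|\,(|\delta\omega|+|\nabla\omega|)\,d\mu$, and (\ref{rellich}) follows from the Cauchy--Schwarz inequality.
\end{proof}

One may picture $(\nu,P)$ as a diffuse $p$-dimensional surface inside $K$, without boundary, whose mean curvature has $L^2$-norm at most $2\sqrt\lambda$. For isotropic $K$, the choice $F(x)=x$ gives only $\lambda\ge cp^2/n^2$, because $\nu$ may lie at distance of order $n$ from the origin. We shall replace the origin by a local barycenter.

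\begin{proof}[Proof of Theorem \ref{thm3}]
Let $Z$ be a standard Gaussian vector in $\RR^n$, and define the smooth vector field
$$F(x)=x-\EE\,a(t,tx+\sqrt tZ).$$
The derivative of $a(t,\theta)$ in $\theta$ is $A(t,\theta)$, so that
$$DF(x)=\id-t\,\EE A(t,tx+\sqrt tZ).$$
Since $0\le P\le\id$ and $\Tr P=p$, the number $\Tr(PA)$ is at most the sum of the $p$ largest eigenvalues of $A$. Therefore
\begin{equation}\label{lower}
\Tr(P\,DF)\ge p-tS .
\end{equation}

It remains to bound $F$ in $L^2(\nu)$. Let $X$ have law $\nu$ and be independent of $Z$, and set $\Theta=tX+\sqrt tZ$. By Bayes' formula, the conditional law $\nu_\theta$ of $X$ given $\Theta=\theta$ is proportional to $|\omega|^2\mu_{t,\theta}$. Thus $d\nu_\theta/d\mu_{t,\theta}$ has the same logarithmic gradient as $d\nu/d\mu$, and by (\ref{fisher}),
\begin{equation}\label{avg}
\EE\,I(\nu_\Theta\|\mu_{t,\Theta})=\EE\big|\nabla\log|\omega|^2(X)\big|^2=I(\nu\|\mu)\le4\lambda .
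\end{equation}
The measure $\mu_{t,\theta}$ is $t$-uniformly log-concave. By the Talagrand and logarithmic Sobolev inequalities \cite{BGL,OV},
\begin{equation}\label{tal}
W_2(\nu_\theta,\mu_{t,\theta})^2\le\frac2tD(\nu_\theta\|\mu_{t,\theta})\le\frac1{t^2}I(\nu_\theta\|\mu_{t,\theta}).
\end{equation}
The triangle inequality for $W_2$ yields
$$\left(\int|x-a(t,\theta)|^2d\nu_\theta(x)\right)^{1/2}\le\sqrt{\Tr A(t,\theta)}+W_2(\nu_\theta,\mu_{t,\theta}).$$
We take the $L^2$-norm of both sides with respect to the law of $\Theta$. By Jensen's inequality, (\ref{avg}) and (\ref{tal}),
\begin{equation}\label{upper}
\left(\int|F|^2d\nu\right)^{1/2}\le\left(\EE|X-a(t,\Theta)|^2\right)^{1/2}\le\sqrt T+\frac{2\sqrt\lambda}{t}.
\end{equation}
Substituting (\ref{lower}) and (\ref{upper}) into (\ref{rellich}) gives (\ref{key}).
\end{proof}

\section{Lower bound for the spectral gap}\label{sec3}

The slicing theorem \cite{KL}, in its equivalent form for densities (see \cite[Chapter 2]{BGVV}), states that any log-concave probability density $f$ on $\RR^j$ satisfies
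\begin{equation}\label{slicing}
(\sup f)^{1/j}\,(\det\Cov(f))^{1/(2j)}\le C_0 ,
\end{equation}
with a universal constant $C_0$. For a convex body $K\subseteq\RR^n$ and $1\le j\le n$, put
$$v_j(K)=\sup_{\dim E=j}\Vol_j({\rm Proj}_EK)^{1/j},$$
where ${\rm Proj}_E$ is the orthogonal projection onto the subspace $E$. The following bound of Faber--Krahn type holds in any position.

\begin{corollary}\label{cor}
Let $K\subseteq\RR^n$ be a convex body, let $1\le p\le n$ and set $q=\lceil p/4\rceil$. Then
$$\lambda_p(K)\ge\frac{c\,p^2}{p\,v_q(K)^2+\sum_{j=q}^nv_j(K)^2}.$$
\end{corollary}

\begin{proof}
By Lemma \ref{approx} in the Appendix, we may assume that $\partial K$ is smooth. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $A(t,\theta)$, and let $E$ be spanned by the first $j$ eigenvectors. The marginal of $\mu_{t,\theta}$ on $E$ has a log-concave density supported in ${\rm Proj}_EK$, whose supremum is therefore at least $v_j^{-j}$. By (\ref{slicing}),
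$$\sigma_j\le(\sigma_1\cdots\sigma_j)^{1/j}\le C_0v_j .$$
This holds for all $t$ and $\theta$. Choose $1/t=4C_0^2v_q^2$. For the $q-1\le p/4$ indices $j<q$ we use the bound $\sigma_j^2\le1/t$, while $\sigma_j^2\le\sigma_q^2\le1/(4t)$ for $j\ge q$. Hence Theorem \ref{thm3} applies with
$$S=\frac p{2t}\qquad\text{and}\qquad T=C_0^2\Big(p\,v_q^2+\sum_{j\ge q}v_j^2\Big).$$
One of the two terms on the right of (\ref{key}) is at least $p/4$, so $\lambda_p\ge\min\{p^2/(64T),\,tp/16\}$. Since $T\ge p/(4t)$, the minimum equals $p^2/(64T)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm1}]
We may again assume that $\partial K$ is smooth, and by scaling that $\|\Cov(K)\|_{op}=1$. Lemma \ref{mono} and the KLS theorem (\ref{kls}) give $\lambda_p\ge\lambda_1\ge c$.

Let $E$ be a $j$-dimensional subspace, and let $f$ be the density of the marginal on $E$ of the uniform probability measure on $K$. The Rogers--Shephard inequality for sections and projections \cite{RS} says that
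$$\Vol_j({\rm Proj}_EK)\cdot\sup f\le\binom nj\le\Big(\frac{en}j\Big)^j .$$
Since $\Cov(f)\le\id$, the entropy of $f$ is at most that of the standard Gaussian density, and so $\sup f\ge(2\pi e)^{-j/2}$. Consequently
$$v_j(K)\le Cn/j\qquad(1\le j\le n).$$
The denominator in Corollary \ref{cor} is thus at most $C'n^2/p$, and $\lambda_p\ge cp^3/n^2$.
\end{proof}

\section{Convex sets with a flat tail}\label{sec4}

The examples have a marginal whose density, far from the origin, is constant along wide $(p-1)$-dimensional sections and decays at a bounded exponential rate across them.

Let $p\ge1$, $m\ge4$ and $n=p+m$. Write points of $\RR^n$ as $(s,y,z)\in\RR\times\RR^{p-1}\times\RR^m$, and define
\begin{equation}\label{body}
K_{p,m}=\left\{(s,y,z)\,;\,|s|\le h(z),\ \|y\|_\infty\le1+\frac{h(z)}p\right\},\qquad h(z)=\frac m2\,(1-\|z\|_\infty).
\end{equation}
Since $h$ is concave, this is an unconditional convex body. Under the uniform measure on $K_{p,m}$, the variable $U=h(z)$ has density proportional to $u\,w(u)$, where
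$$w(u)=(1+u/p)^{p-1}(1-2u/m)^{m-1}\qquad(0\le u\le m/2).$$
Given $U$, the pair $(s,y)$ is uniform in the box
\begin{equation}\label{box}
[-U,U]\times[-1-U/p,\,1+U/p]^{p-1}.
\end{equation}

We also allow $m=\infty$. In this case there is no variable $z$, we set $w(u)=(1+u/p)^{p-1}e^{-2u}$, and $(s,y)$ is defined from $U$ by the same rule. Its law $\mu_p$ is the unconditional, log-concave measure on $\RR^p$ with density proportional to
\begin{equation}\label{measure}
\exp\big(-2\max\{|s|,\ p(\|y\|_\infty-1)\}\big).
\end{equation}

In both cases,
\begin{equation}\label{w}
w(u)\le e^{-u/2}\quad\text{for all }u,\qquad w(u)\ge e^{-4u}\quad\text{for }u\le m/4 .
\end{equation}
Hence $\EE U^2\asymp1$ and $\PP(U\le1)\ge c$. It follows that $\EE s^2=\EE U^2/3\asymp1$ and $\EE y_i^2\asymp1$. For finite $m$ we also have $1\ge\EE z_i^2\ge\EE\|z\|_\infty^2/3\ge c$. The covariance matrices are diagonal by symmetry. Thus $K_{p,m}$ and $\mu_p$ become isotropic when $s$, $y$ and $z$ are multiplied by suitable numbers $b_1,b_2,b_3\asymp1$.

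\begin{proof}[Proof of the upper bound in Theorem \ref{thm1}]
Suppose first that $n\ge8$ and $p\le n/2$. Set $m=n-p$, and let $K$ be the isotropic rescaling of $K_{p,m}$. Over the box
$$R=\left[\frac{b_1m}8,\frac{b_1m}4\right]\times\left[-\frac{b_2m}{8p},\frac{b_2m}{8p}\right]^{p-1}$$
in the variables $(s,y)$, the body $K$ is given by $\|z\|_\infty\le\rho(s)$, where $\rho(s)=b_3(1-2s/(b_1m))$. On this box $\rho\asymp1$ and $|\rho'|\le C/m$. By the formula for the first Dirichlet eigenvalue of a box, there is a smooth function $\varphi\not\equiv0$, compactly supported in the interior of $R$, with
\begin{equation}\label{phi}
\int_R|\nabla\varphi|^2\le C\,\frac{p^3}{n^2}\int_R\varphi^2 .
\end{equation}
Put $g=\rho^{-m/2}\varphi$ and
$$\omega=g(s,y)\,ds\wedge dy_1\wedge\dots\wedge dy_{p-1}.$$
This $p$-form is closed, and $\int_K|\omega|^2=2^m\int_R\varphi^2$.

On the part of $K$ above $R$, consider the vector fields
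$$X_0=\partial_s+\frac{\rho'}{\rho}\sum_kz_k\partial_{z_k},\qquad X_i=\partial_{y_i}\quad(1\le i\le p-1).$$
They commute, they are mutually orthogonal, and they are tangent to the facets $z_k=\pm\rho(s)$. Moreover $|X_0|^2\le1+m\rho'^2\le C$. Let $\alpha$ be a square-integrable primitive of $\omega$, and let $\alpha_i$ be its value on the list $X_0,\dots,X_{p-1}$ with $X_i$ omitted. By orthogonality, $\sum_i\alpha_i^2\le C|\alpha|^2$. As the fields commute,
$$g=d\alpha(X_0,\dots,X_{p-1})=\sum_i(-1)^iX_i\alpha_i .$$
We multiply by $g$ and integrate by parts. There are no boundary terms, since each $gX_i$ is tangent to $\partial K$. The computation is justified by dilating and mollifying $\alpha$, which approximates both $\alpha$ and $d\alpha$ in $L^2(K)$. We get
\begin{equation}\label{dual}
\int_K|\omega|^2=-\sum_i(-1)^i\int_K\alpha_i\dv(gX_i)\le C\Big(\int_K|\alpha|^2\Big)^{1/2}\Big(\int_K\sum_i\dv(gX_i)^2\Big)^{1/2}.
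\end{equation}
Now $\dv(gX_i)=\rho^{-m/2}\partial_{y_i}\varphi$ for $i\ge1$, and
$$\dv(gX_0)=\rho^{-m/2}\Big(\partial_s\varphi+\frac{m\rho'}{2\rho}\varphi\Big).$$
By (\ref{phi}), the last integral in (\ref{dual}) is at most $C(1+p^3/n^2)\int_K|\omega|^2$. Thus every primitive satisfies $\int_K|\omega|^2\le C'(1+p^3/n^2)\int_K|\alpha|^2$, as required.

If $p>n/2$ or $n<8$, then $p\le C(1+p^3/n^2)$, and the isotropic cube will do.
\end{proof}

We turn to Theorem \ref{thm2}. The idea is that under a density of bounded Fisher information with respect to $\tau^N$, only a bounded number of coordinates are large. A Lipschitz image of such a density is therefore low-dimensional at large scales, whereas the tail of $\mu_p$ is not.

\begin{lemma}\label{cover}
Let $k,H\ge1$, and let $G\ge0$ be a Lipschitz function on $\RR^N$ with
$$\int G^2d\tau^N=1,\qquad\int|\nabla G|^2d\tau^N\le k,\qquad G^2\le e^H .$$
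Set $\eta=G^2\tau^N$, and let $Y:\RR^N\to\RR^q$ be $L$-Lipschitz. Then there is a Borel set $V\subseteq\RR^q$ with
$$\eta(Y\in V)\ge\frac12\qquad\text{and}\qquad\Vol_q(V)\le\big(CL\sqrt{\log(3N)}\big)^q\,(3NH)^{Ck}.$$
\end{lemma}

\begin{proof}
Let $a=\lceil\log(3N)\rceil$ and $b=\log(3NH)$. Write $\xi\in\RR^N$ as $\xi^\flat+\xi^\sharp$, where $\xi_i^\flat$ is the point of $[-a,a]$ nearest to $\xi_i$. The superscript $\flat$ on a measure denotes its image under $\xi\mapsto\xi^\flat$.

We first show that $\xi^\sharp$ is sparse. For a Lipschitz function $g$ on the line, the Poincar\'e inequality gives
$$\int_{|x|>a}g^2d\tau\le2e^{-a}\Big(\int g\,d\tau\Big)^2+2\Var_\tau(g)\le2e^{-a}\int g^2d\tau+8\int g'^2d\tau .$$
Apply this to $G$ in each coordinate and sum. Under $\eta$, the expected number of non-zero entries of $\xi^\sharp$ is then at most $1+8k\le9k$. In addition,
$$\eta(\|\xi^\sharp\|_\infty>H+1)\le e^HNe^{-a-H-1}\le1/8 .$$
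Let $\mathcal Z$ be the set of integer vectors with at most $72k$ non-zero entries, each of absolute value at most $H+1$. Then $\#\mathcal Z\le(N(2H+3))^{72k}\le e^{Ckb}$. By Markov's inequality and rounding,
\begin{equation}\label{sparse}
\eta\big({\rm dist}(\xi^\sharp,\mathcal Z)\le\sqrt{72k}\big)\ge3/4 .
\end{equation}

Next we consider $\xi^\flat$. By the chain rule and the convexity of relative entropy, $D(\eta^\flat\|(\tau^\flat)^N)$ is at most the sum over $i$ of the expected entropy, relative to $\tau^\flat$, of the conditional law of $\xi_i^\flat$ given $(\xi_j)_{j\ne i}$. Lemma \ref{oned}(i) in the Appendix therefore gives
\begin{equation}\label{ent}
D(\eta^\flat\|(\tau^\flat)^N)\le Cak\le C'kb .
\end{equation}
Fix $\zeta\in\mathcal Z$. By Lemma \ref{oned}(ii), under $\tau^N$ the vector $Y(\xi^\flat+\zeta)$ is a $CL\sqrt a$-Lipschitz function of a standard Gaussian vector. Denote its mean by $y_\zeta$. The Gaussian Poincar\'e and concentration inequalities show that
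$$\tau^N\Big(|Y(\xi^\flat+\zeta)-y_\zeta|>CL\sqrt{a(q+u)}\Big)\le e^{-u}\qquad(u>0).$$
Let $\mathcal E$ be the union of these events over $\zeta\in\mathcal Z$, with $u$ a sufficiently large universal multiple of $kb$. Then $\tau^N(\mathcal E)\le e^{-u/2}$. Since $\mathcal E$ depends only on $\xi^\flat$, the entropy inequality and (\ref{ent}) give
\begin{equation}\label{bad}
\eta(\mathcal E)\le\frac{C'kb+\log2}{u/2}\le\frac14 .
\end{equation}

By (\ref{sparse}) and (\ref{bad}), with $\eta$-probability at least $1/2$ the point $Y(\xi)$ lies within distance $CL\sqrt{a(q+kb)}$ of some $y_\zeta$. Let $V$ be the union of these balls. A ball of radius $r$ in $\RR^q$ has volume at most $(Cr/\sqrt q)^q$, and hence
$$\Vol_q(V)\le e^{Ckb}\,(CL\sqrt a)^q\,(1+kb/q)^{q/2}\le(CL\sqrt a)^q\,e^{C'kb}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The isotropic rescaling changes Lipschitz constants by a bounded factor, so we may ignore it. Let $p\ge2$, and let $\Phi$ be an $L$-Lipschitz map pushing $\tau^N$ forward either to the uniform measure on $K_{p,m}$ or, when $m=\infty$, to $\mu_p$. Since $\Var(s)\le4L^2$, we have $L\ge c$.

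Let $r\ge1$ be an integer with $2r+1\le m/4$. By (\ref{box}) and (\ref{w}),
$$\PP(s>2r)=\frac{\int(u-2r)_+\,w(u)\,du}{2\int u\,w(u)\,du}\ge ce^{-8r}.$$
Hence there is an integer $j\in[r,2r-1]$ with $\PP(s>j)\le C\,\PP(s>j+1)$. Set
$$g=\min\{(s-j)_+,1\}\qquad\text{and}\qquad G=(g\circ\Phi)/\sqrt{\EE g^2}.$$
We have $\EE g^2\ge\PP(s>j+1)\ge ce^{-8r}$, and $\nabla G$ vanishes almost everywhere on $\{s\circ\Phi\le j\}$. Thus $G$ satisfies the assumptions of Lemma \ref{cover} with $k=CL^2$ and $H=Cr$.

Take $Y=y\circ\Phi$ and $q=p-1$. Where $g>0$ we have $U>r$, and given $(U,s)$ the vector $y$ is uniform in a cube of side at least $2U/p$. So the law of $Y$ under $\eta=G^2\tau^N$ has density at most $(p/(2r))^q$. The set $V$ from Lemma \ref{cover} must then have volume at least $\frac12(2r/p)^q$. Taking $q$-th roots,
\begin{equation}\label{final}
\frac rp\le CL\sqrt{\log(3N)}\;(3Nr)^{CL^2/p}.
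\end{equation}

For (i), take $p=n$ and $m=\infty$, and let $r\to\infty$ with $N$ and $L$ fixed. Then (\ref{final}) forces $CL^2/n\ge1$.

For (ii), we may assume that $n\ge40$, since $L\ge1/2$ for every isotropic target. Take $p=\lceil n^{2/3}\rceil$, $m=n-p$ and $r=\lfloor m/16\rfloor$, so that $r/p\asymp n^{1/3}$. If $L^2\log N\ge p$, we are done. Otherwise the last factor in (\ref{final}) is bounded by a universal constant, because $r\le N$. We conclude that $n^{1/3}\le CL\sqrt{\log N}$.
\end{proof}

\section{Remarks}

Convex bodies and log-concave measures are interchangeable in the KLS and slicing problems, but not in Theorem \ref{thm1}. Define $\lambda_p(\mu)$ as in (\ref{def}), with both integrals taken against $\mu$. The density (\ref{measure}) of $\mu_n$ is proportional to $e^{-2s}$ on arbitrarily large cubes. Let $\varphi$ be smooth and supported in such a cube, with $\int|\nabla\varphi|^2\le\int\varphi^2$, and let $\omega$ be $e^s\varphi$ times the volume form. If $d\alpha=\omega$, then
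$$\int|\omega|^2e^{-2s}=\int\varphi^2=\int e^{-s}\varphi\,d\alpha\le2\Big(\int|\alpha|^2e^{-2s}1_{{\rm supp}\,\varphi}\Big)^{1/2}\Big(\int\varphi^2\Big)^{1/2}.$$
Hence $\lambda_n(\mu_n)\le4$. The same computation gives a universal bound for the isotropic rescaling of $\mu_n$, whereas isotropic convex bodies satisfy $\lambda_n\ge cn$.

\medskip
Corollary \ref{cor} also yields a bound in which the dimension does not appear. Let $W(K)=\EE\sup_{x\in K}x\cdot Z$ be the Gaussian width of $K$. Urysohn's inequality gives $v_j(K)\le CW(K)/j$, and therefore
$$\lambda_p(K)\ge c\,p^3/W(K)^2$$
for every convex body $K\subseteq\RR^n$ and every $1\le p\le n$.

\medskip
The KLS and slicing theorems enter only through (\ref{kls}) and (\ref{slicing}). If they are replaced by the two logarithmic bounds of \cite{K}, our proof gives (\ref{main}) up to a single factor of $\log n$. Theorems \ref{thm2} and \ref{thm3} use neither of them.

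\medskip
Several questions remain open here. The examples of Section \ref{sec4} rely on an exponential tail, and we do not know whether $\lambda_p(K)\ge cp$ for isotropic bodies whose linear functionals are uniformly subgaussian. We do not know whether the exponents in Theorem \ref{thm2} are optimal. Finally, that theorem concerns exact transport from finite products. It says nothing about infinite products, or about maps that are allowed to ignore a set of small measure.

\section{Appendix}

\begin{lemma}\label{approx}
Let $K$ be a convex body, and let $K_1\subseteq K_2\subseteq\dots$ be smooth convex bodies whose union is the interior of $K$. Then $\lambda_p(K)\ge\limsup_i\lambda_p(K_i)$. Moreover $\Cov(K_i)\to\Cov(K)$ and $v_j(K_i)\le v_j(K)$.
\end{lemma}

\begin{proof}
Only the first claim needs proof. Let $0<\lambda<\limsup_i\lambda_p(K_i)$, and let $\omega$ be a closed, square-integrable $p$-form on $K$. For infinitely many $i$ there is a primitive $\alpha_i$ of $\omega$ on $K_i$ with $\lambda\int_{K_i}|\alpha_i|^2\le\int_K|\omega|^2$. Extend $\alpha_i$ by zero, and let $\alpha$ be a weak limit in $L^2(K)$ of a subsequence. Every compact subset of the interior of $K$ is eventually contained in the interior of $K_i$. Hence $d\alpha=\omega$, and (\ref{def}) holds by weak lower semicontinuity of the norm.
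\end{proof}

\begin{lemma}\label{oned}
Let $a\ge1$ be an integer, and let $\flat$ denote the image of a measure under the nearest-point projection from $\RR$ onto $[-a,a]$.
\begin{enumerate}
\item[(i)] If $g\ge0$ is Lipschitz and $\int g^2d\tau=1$, then $D((g^2\tau)^\flat\|\tau^\flat)\le Ca\int g'^2d\tau$.
\item[(ii)] The measure $\tau^\flat$ is a $C\sqrt a$-Lipschitz image of the standard Gaussian measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Partition $\RR$ into the $2a$ unit intervals with integer endpoints in $[-a,a]$ and two rays. Let $f$ be the conditional expectation of $g^2$ with respect to this partition. Each cell has measure at least $e^{-a}/2$, so $f\le2e^a$. By the chain rule,
$$D((g^2\tau)^\flat\|\tau^\flat)=\int f\log f\,d\tau+\sum_J\int_Jg^2\log(g^2/f)\,d\tau ,$$
where $J$ runs over the bounded cells. On each such cell the density of $\tau$ varies by a factor of at most $e$. The logarithmic Sobolev inequality on the unit interval thus bounds the sum by $C\int g'^2d\tau$. For the first term we use the inequality $x\log x-x+1\le Ca(\sqrt x-1)^2$, valid for $0\le x\le2e^a$, together with
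$$\int(\sqrt f-1)^2d\tau=2-2\int\sqrt f\,d\tau\le2-2\int g\,d\tau\le2\Var_\tau(g)\le8\int g'^2d\tau .$$

(ii) Let $Z$ be a standard Gaussian variable. The increasing map from the law of $Z$ to $\tau$ is odd, and for $x\ge0$ it equals $\Psi(x)=-\log\PP(|Z|>x)$. The usual Gaussian tail estimates give $\Psi(x)\ge x^2/2$ and $\Psi'(x)\le C(1+x)$. Hence $\Psi'\le C'\sqrt a$ wherever $|\Psi|\le a$.
\end{proof}

\end{document}
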